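# A Square-Root Speedup of the Tuned Proximal Alternating Direction Method over Alternating Projections for Least Squares Covariance Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the proximal alternating direction method (ADM) with Dykstra–Higham alternating projections for projecting a matrix onto the positive semidefinite part of a closed convex set. Suppose that a multiplier exists and that alternating projections halve the distance to the dual solution set in $K$ sweeps, throughout a neighborhood of that set. Then the proximal ADM with penalty of order $\sqrt K$, started in a corresponding neighborhood, reduces its error by a factor $\varepsilon$ in $O(\sqrt K\log(1/\varepsilon))$ iterations. No momentum, averaging, or restart is used. This follows from a rate theorem for two strongly convex, possibly nonsmooth, blocks whose dual has quadratic growth. For nearest correlation matrix problems with strict complementarity and a rank condition, the square root is optimal over all penalties and all proximal parameters greater than $-1/2$. For random inputs with unit diagonal and i.i.d. centered log-concave off-diagonal entries, with probability tending to one, the asymptotic convergence factors are $1-\Theta(n^{-1/2})$ for alternating projections and $1-\Theta(n^{-1/4})$ for the best proximal ADM.

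## 1. Introduction

The least squares covariance adjustment problem is

$$\min_X\left\{\tfrac12\|X-C\|_F^2 \;\middle|\; X\in S^n_+\cap S_B\right\},\tag{1}$$

where $C$ is symmetric, $S^n_+$ is the positive semidefinite cone, and $S_B$ is a closed convex set of symmetric matrices. We assume that (1) is feasible and has a Lagrange multiplier, and we denote its solution by $X^*$. The choice

$$S_B=\{X\mid \operatorname{diag}X=\mathbf 1\}\tag{2}$$

gives the nearest correlation matrix problem, for which these assumptions always hold.

Xu, Zhang, Huang, and Yang [1] proved that the proximal ADM solves (1) for every penalty $\beta>0$ and all proximal parameters $r,s>-1/2$. Their last experiment compares the ADM with the alternating projections method (APM) of Dykstra and Higham [2, 3] on random instances of (2). Both methods use one eigendecomposition per iteration. As $n$ goes from 100 to 500 in [1, Table 6(a)], the ADM count rises from 28 to 39 and the APM count from 47 to 89. Is there a law relating the two counts? We show that, with a suitable penalty, the law is a square root.

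Earlier rate results fall into three groups.

First, square-root rates for the ADM are known when one block is both strongly convex and smooth, under a rank condition [4–6]. Both blocks of (1) contain indicator functions, so these results do not apply.

Second, error bounds give linear convergence without smoothness [7–9], through a contraction at each iteration. Remark 4 shows that a one-step contraction in the usual metric cannot give a square-root rate. Acceleration in such settings has been obtained by changing the algorithm, using momentum or restarts [10–12].

Third, square-root speedups are known in some cases where the iteration is linear. The closest work is that of Aragón Artacho and Campoy [13], on a Douglas–Rachford method closely related to the case $r=s=0$. For two subspaces with Friedrichs angle $\alpha$, they obtain the optimal factor $(1-\sin\alpha)/(1+\sin\alpha)$, against $\cos^2\alpha$ for alternating projections. França and Bento [14] prove a similar speedup for quadratic consensus problems. Both analyses compute eigenvalues.

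We prove the speedup for the unmodified nonlinear iteration.

* If both blocks are 1-strongly convex, the constraint maps have norm at most one, and the dual has quadratic growth with constant $\mu$, then a tuned proximal ADM needs $O((1+\mu^{-1/2})\log(1/\varepsilon))$ iterations (Theorem 3). Smoothness, polyhedrality, and uniqueness of the multiplier are not required.
* A halving time $K$ for the APM implies such growth with $\mu=1/(15K)$ on a corresponding region. This compares the methods instance by instance (Theorem 6).
* For (2), under strict complementarity and a rank condition, no $\beta>0$ and $r,s>-1/2$ improve on the square root (Theorem 9).
* For the random model of [1, Table 6(a)], with high probability, the penalty $\beta=n^{1/4}$ gives $O(n^{1/4}\log(n/\varepsilon))$ iterations from the starting point used there. We also determine the orders of both asymptotic factors (Theorem 10).

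To our knowledge these results are new. The main proof uses subgradient inequalities between all pairs of iterates in a long window. This idea underlies the Zames–Falb multipliers brought to optimization in [15]. We combine it with an estimate for averaged iterates, of the kind used in restart analyses [12]. Here the average appears only in the proof.

Section 2 recalls the proximal ADM. Section 3 puts (1) in its framework and describes the APM. Section 4 contains the deterministic results, Section 5 treats random problems, and Section 6 concludes.

## 2. Proximal Alternating Direction Method

Consider, in Euclidean spaces, the problem

$$\min\{f(x)+g(y)\mid Ax+By=b\},\tag{3}$$

where $f$ and $g$ are closed, proper, and 1-strongly convex, and $\|A\|,\|B\|\le1$. Every problem with two strongly convex blocks can be rescaled to this form. Let $z^*=(x^*,y^*)$ be the solution, and assume that the closed convex set $\mathcal L^*$ of multipliers is nonempty.

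For $\beta>0$ and $r,s>-1/2$, the proximal ADM is

$$\begin{aligned}
x^{k}&=\arg\min_x\ f(x)-\langle\lambda^{k-1},Ax\rangle+\tfrac\beta2\|Ax+By^{k-1}-b\|^2+\tfrac r2\|x-x^{k-1}\|^2,\\
y^{k}&=\arg\min_y\ g(y)-\langle\lambda^{k-1},By\rangle+\tfrac\beta2\|Ax^{k}+By-b\|^2+\tfrac s2\|y-y^{k-1}\|^2,\\
\lambda^{k}&=\lambda^{k-1}-\beta(Ax^k+By^k-b).
\end{aligned}\tag{4}$$

Write $z=(x,y)$ and $w=(x,y,\lambda)$, and put

$$\gamma=\beta+|r|+|s|,\qquad \theta=\min\{1,\,1+2r,\,1+2s\}\in(0,1],$$

$$\|w\|_G^2=|r|\|x\|^2+|s|\|y\|^2+\beta\|By\|^2+\beta^{-1}\|\lambda\|^2 .$$

We measure the error by

$$e(\lambda)=\operatorname{dist}(\lambda,\mathcal L^*),\qquad \Psi_k=\min_{\lambda^*\in\mathcal L^*}\|w^k-(z^*,\lambda^*)\|_G^2 .$$

Let $\varphi(\lambda)\ge0$ be the optimal value of (3) minus the Lagrangian dual function at $\lambda$. The dual has *quadratic growth with constant $\mu>0$* on a set if, on that set,

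$$\varphi(\lambda)\ge\tfrac\mu2\,e(\lambda)^2.\tag{5}$$

In the analysis of (4) we translate the variables so that $z^*=0$ and $b=0$, and we subtract the optimal value. Then $f(x)+g(y)=h(z)+\frac12\|z\|^2$, where $h$ is closed and convex and $h(0)=0$. Define

$$Ez=Ax+By,\qquad Nz=(rx-\beta A^TBy,\ sy),$$

so that $\|N\|\le\gamma$. The optimality conditions of (4) say that

$$\lambda^k=\lambda^{k-1}-\beta Ez^k,\qquad \xi^k=E^T\lambda^k-z^k-N(z^k-z^{k-1})\tag{6}$$

with $\xi^k\in\partial h(z^k)$. Moreover, $\mathcal L^*=\{\lambda\mid E^T\lambda\in\partial h(0)\}$. If $h^*$ is the conjugate of $h$, Fenchel's inequality gives, for every $\xi$,

$$\varphi(\lambda)=\max_z\left\{\langle E^T\lambda,z\rangle-h(z)-\tfrac12\|z\|^2\right\}\le h^*(\xi)+\tfrac12\|E^T\lambda-\xi\|^2.\tag{7}$$

## 3. Two Splittings of Problem (1)

As in [1], we rewrite (1) as

$$\min\left\{\tfrac12\|X-C\|_F^2+\tfrac12\|Y-C\|_F^2\;\middle|\;X-Y=0,\ X\in S^n_+,\ Y\in S_B\right\}.$$

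This is (3) with $A=I$ and $B=-I$. Let $P_1$ and $P_2$ be the projections onto $S^n_+$ and $S_B$. Then (4) becomes

$$\begin{aligned}
X^{k}&=P_1\!\left(\frac{C+rX^{k-1}+\beta Y^{k-1}+\Lambda^{k-1}}{1+\beta+r}\right),\\
Y^{k}&=P_2\!\left(\frac{C+\beta X^{k}+sY^{k-1}-\Lambda^{k-1}}{1+\beta+s}\right),\\
\Lambda^k&=\Lambda^{k-1}-\beta(X^k-Y^k).
\end{aligned}\tag{8}$$

In terms of its correction matrices, one sweep $V\mapsto\mathcal TV$ of the APM is

$$U=(I-P_1)(C-V),\qquad \mathcal TV=(I-P_2)(C-U).$$

It is well known [16] that this is alternating minimization of

$$D(U,V)=\tfrac12\|C-X^*-U-V\|_F^2+\sigma_1(U)+\sigma_2(V)\ge0,$$

where $\sigma_1$ and $\sigma_2$ are the support functions of $S^n_+-X^*$ and $S_B-X^*$. The set $\mathcal V^*$ of optimal $V$ consists of the normals $V$ to $S_B$ at $X^*$ for which $C-X^*-V$ is normal to $S^n_+$ at $X^*$. Hence

$$\mathcal L^*=C-X^*-2\mathcal V^*.\tag{9}$$

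Whenever we specialize to (2), we take $\operatorname{diag}C=\mathbf 1$. The diagonal of $C$ does not affect $X^*$ in this case. The optimality conditions are

$$M^*:=C+\operatorname{Diag}d^*=X^*-S^*,\qquad S^*\succeq0,\qquad X^*S^*=0,$$

and $\Lambda^*=C-X^*+2\operatorname{Diag}d^*$ is a multiplier. Write $M_+=P_1(M)$ and $M_-=M_+-M$. After one sweep $V=-\operatorname{Diag}d$ is diagonal, and the APM is the dual gradient iteration [17]

$$d\ \mapsto\ d+\mathbf 1-\operatorname{diag}(C+\operatorname{Diag}d)_+ .\tag{10}$$

For matrices, $\|\cdot\|_2$ denotes the spectral norm.

## 4. Main Results

The first lemma is a version of the contraction inequality of [1, Theorem 3] that retains two terms needed below.

**Lemma 1.** *Any sequences satisfying the linear relations (6) satisfy*

$$\|w^{k-1}\|_G^2-\|w^k\|_G^2\ge2\theta\|z^k\|^2+2\langle\xi^k,z^k\rangle .$$

*Proof.* Put $J_k=\beta\|By^k\|^2+\beta^{-1}\|\lambda^k\|^2$. Take the inner product of $\xi^k$ with $z^k$ and use $Ez^k=(\lambda^{k-1}-\lambda^k)/\beta$. This gives

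$$\begin{aligned}2\langle\xi^k,z^k\rangle+2\|z^k\|^2={}&J_{k-1}-J_k-\beta\|Ax^k+By^{k-1}\|^2\\&-2r\langle x^k-x^{k-1},x^k\rangle-2s\langle y^k-y^{k-1},y^k\rangle .\end{aligned}\tag{11}$$

For either sign of $r$, the bound $2|\langle x^{k-1},x^k\rangle|\le\|x^{k-1}\|^2+\|x^k\|^2$ yields

$$-2r\langle x^k-x^{k-1},x^k\rangle\le|r|\left(\|x^{k-1}\|^2-\|x^k\|^2\right)+2(1-\theta)\|x^k\|^2 .$$

The same holds for $s$ and $y$. Substituting in (11) proves the lemma. □

For the iterates of (4) and $\lambda^*\in\mathcal L^*$, define the nonnegative numbers

$$a_k=h^*(\xi^k)=\langle\xi^k,z^k\rangle-h(z^k),\qquad \ell_k(\lambda^*)=h(z^k)-\langle E^T\lambda^*,z^k\rangle .$$

Let $\hat\lambda^k$ be the projection of $\lambda^k$ onto $\mathcal L^*$, and put $u^k=z^k+N(z^k-z^{k-1})$.

**Lemma 2.** *For $1\le k<l$,*

$$\Psi_{k-1}-\Psi_k\ge2\theta\|z^k\|^2+2a_k,\tag{12}$$

$$\frac1\beta\langle\lambda^k-\hat\lambda^k,\lambda^k-\lambda^l\rangle\le(l-k)a_k+\sum_{j=k+1}^l\langle u^k,z^j\rangle+\frac{\Psi_k-\Psi_l}2 .\tag{13}$$

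*Proof.* Let $w^*=(0,\lambda^*)$ with $\lambda^*\in\mathcal L^*$. Lemma 1, applied to $w^j-w^*$ and $\xi^j-E^T\lambda^*$, gives

$$\|w^{j-1}-w^*\|_G^2-\|w^j-w^*\|_G^2\ge2\theta\|z^j\|^2+2a_j+2\ell_j(\lambda^*).$$

Taking $j=k$ and $\lambda^*=\hat\lambda^{k-1}$ proves (12). Taking $\lambda^*=\hat\lambda^k$ and summing over $j$ gives

$$\sum_{j=k+1}^l\ell_j(\hat\lambda^k)\le\tfrac12(\Psi_k-\Psi_l).$$

Now $E^T\lambda^k=\xi^k+u^k$ and $\langle\xi^k,z^j\rangle\le a_k+h(z^j)$. Therefore

$$\langle\lambda^k-\hat\lambda^k,Ez^j\rangle\le a_k+\langle u^k,z^j\rangle+\ell_j(\hat\lambda^k).$$

Sum over $j=k+1,\dots,l$ and use $\beta\sum_jEz^j=\lambda^k-\lambda^l$ to obtain (13). □

Inequality (13) limits how far the multiplier can rotate around $\mathcal L^*$ while $\Psi_k$ stays nearly constant. It lets us transfer an estimate for averaged multipliers to the iterates themselves.

**Theorem 3.** *Apply (4) to (3), with $\beta>0$ and $r,s>-1/2$. Suppose that (5) holds on the convex hull of $\lambda^1,\dots,\lambda^k$, and let*

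$$T=\left\lceil\max\left\{\beta+|r|+|s|,\ \frac1{\mu\beta}\right\}\right\rceil .$$

*Then*

$$\Psi_k\le\left(1-\frac\theta{15}\right)^{\lfloor k/(5T)\rfloor}\Psi_0\le2\exp\left(-\frac{\theta k}{75T}\right)\Psi_0.\tag{14}$$

*Also $\|z^{k+1}-z^*\|^2\le\Psi_k/(2\theta)$ and $e(\lambda^k)^2\le\beta\Psi_k$. If $\beta=\mu^{-1/2}$ and $|r|+|s|\le\beta$, then $T\le\lceil2\mu^{-1/2}\rceil$.*

*Proof.* The assertions after (14) follow from (12) and the definitions. Since $\Psi_k$ is nonincreasing, it suffices to treat one window of $5T$ iterations and prove $\Psi_{5T}\le(1-\theta/15)\Psi_0$. Put

$$Q=\sum_{j=1}^{5T}\|z^j\|^2,\qquad a=\sum_{j=1}^{5T}a_j,\qquad\delta=\frac{\Psi_0-\Psi_{5T}}{2\theta}.$$

By (12), $Q+a\le\delta$. Choose integers $p_0\in[1,T]$, $p_1\in[2T+1,3T]$, and $p_2\in[4T+1,5T]$ with $\|z^{p_i}\|^2\le Q/T$. For $i=1,2$, let $I_i=\{p_{i-1}+1,\dots,p_i\}$ and $L_i=|I_i|$. Then $L_i\ge T\ge\|N\|$.

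*Step 1: the average over $I_2$.* Let bars denote averages over $I_2$. By (6),

$$\|E^T\bar\lambda-\bar\xi\|=\left\|\bar z+L_2^{-1}N(z^{p_2}-z^{p_1})\right\|\le3\sqrt{Q/T}.$$

Convexity gives $h^*(\bar\xi)\le a/T$. By (7), $\varphi(\bar\lambda)\le9\delta/(2T)$. Hence (5) gives

$$\frac{e(\bar\lambda)^2}\beta\le\frac{9\delta}{\mu\beta T}\le9\delta.\tag{15}$$

*Step 2: the iterates in $I_1$.* For $p_0+2\le j\le5T$, telescoping gives

$$\sum_{k\in I_1,\,k<j}u^k=\sum_{k\in I_1,\,k<j}z^k+N\left(z^{\min\{j-1,p_1\}}-z^{p_0}\right).$$

After division by $L_1$, this vector has norm at most $3\sqrt{Q/T}+\|z^{j-1}\|$. We have $\sum_{j=1}^{5T}\|z^j\|\le\sqrt{5TQ}$ and $\sum_{j=2}^{5T}\|z^{j-1}\|\|z^j\|\le Q$. Thus, for each $l\in I_2$,

$$\frac1{L_1}\sum_{k\in I_1}\sum_{j=k+1}^l\langle u^k,z^j\rangle\le(3\sqrt5+1)Q\le8Q .$$

Averaging (13) over $k\in I_1$ and $l\in I_2$ now gives

$$\frac1{\beta L_1}\sum_{k\in I_1}\langle\lambda^k-\hat\lambda^k,\lambda^k-\bar\lambda\rangle\le5a+8Q+\delta\le9\delta.\tag{16}$$

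*Step 3: conclusion.* The vector $\lambda^k-\hat\lambda^k$ is normal to $\mathcal L^*$ at $\hat\lambda^k$. Inserting the projection of $\bar\lambda$ onto $\mathcal L^*$, we find

$$\langle\lambda^k-\hat\lambda^k,\lambda^k-\bar\lambda\rangle\ge e(\lambda^k)^2-e(\lambda^k)e(\bar\lambda)\ge\tfrac12\left(e(\lambda^k)^2-e(\bar\lambda)^2\right).$$

By (15) and (16), the average of $e(\lambda^k)^2/\beta$ over $I_1$ is at most $27\delta$. For $k\in I_1$,

$$\Psi_{5T}\le\Psi_k\le\gamma\|z^k\|^2+e(\lambda^k)^2/\beta .$$

Averaging over $I_1$ gives $\Psi_{5T}\le28\delta=14(\Psi_0-\Psi_{5T})/\theta$. Therefore

$$\Psi_{5T}\le\frac{14}{14+\theta}\Psi_0\le\left(1-\frac{\theta}{15}\right)\Psi_0.\qquad\square$$

*Remark 4.* A one-step estimate for $\Psi_k$ cannot prove Theorem 3. Take two lines through the origin of the plane at an acute angle $\alpha$. Let $f$ and $g$ be $\frac12\|\cdot\|^2$ plus their indicator functions, with $A=-B=I$, $b=0$, and $r=s=0$. Then $\mu=1-\cos\alpha$. Start with $y^0=0$ and with $\lambda^0$ normal to the second line. We get $\|y^1\|\le\|x^1\|=\|\lambda^0\|\sin\alpha/(1+\beta)$, and (11) gives, for every $\beta$,

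$$\Psi_0-\Psi_1\le\frac{\beta(\beta+4)}{(1+\beta)^2}\sin^2\!\alpha\ \Psi_0\le3\mu\Psi_0 .$$

We now return to problem (1) and connect the two methods.

**Lemma 5.** *Given $\Lambda$, put $X=P_1(C+\Lambda)$, $Y=P_2(C-\Lambda)$, $U=\frac12(C+\Lambda-X)$, and $V=\frac12(C-\Lambda-Y)$. Then*

$$D(U,V)\le\tfrac12\varphi(\Lambda),$$

$$|e(\Lambda)-2\operatorname{dist}(V,\mathcal V^*)|\le\|Y-X^*\|_F\le\min\left\{e(\Lambda),\sqrt{2\varphi(\Lambda)}\right\}.$$

*Proof.* The maximum in (7) is attained at $z=(X-X^*,Y-X^*)$, so

$$\varphi(\Lambda)=2\sigma_1(U)+2\sigma_2(V)+\tfrac12\|X-X^*\|_F^2+\tfrac12\|Y-X^*\|_F^2 .$$

This shows $\|Y-X^*\|_F^2\le2\varphi(\Lambda)$. Together with $C-U-V=\frac12(X+Y)$, it also gives the bound on $D$.

Since $P_2(C-\Lambda^*)=X^*$ for every $\Lambda^*\in\mathcal L^*$, nonexpansiveness gives $\|Y-X^*\|_F\le e(\Lambda)$. The remaining inequality follows from (9) and the identity $\Lambda=C-X^*-2V-(Y-X^*)$. □

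**Theorem 6.** *Let $K\ge1$ be an integer and let $0<R\le\infty$. Suppose that the APM for (1) satisfies*

$$\operatorname{dist}(\mathcal T^KV,\mathcal V^*)\le\tfrac12\operatorname{dist}(V,\mathcal V^*)\quad\text{whenever }\operatorname{dist}(V,\mathcal V^*)\le R .$$

*Let $\beta=4\sqrt K$, $r,s>-1/2$, and $|r|+|s|\le\beta$. If $\beta\Psi_0\le R^2$, then the iterates of (8) satisfy*

$$\Psi_k\le2\exp\left(-\frac{\theta k}{675\sqrt K}\right)\Psi_0\qquad(k\ge0).$$

*Proof.* Let $e(\Lambda)\le R$ and take $U,V$ from Lemma 5. That lemma gives $\operatorname{dist}(V,\mathcal V^*)\le R$. The function $D$ is nonnegative and 1-strongly convex in each block, so

$$\sum_{j\ge0}\|\mathcal T^{j+1}V-\mathcal T^jV\|_F^2\le2D(U,V)\le\varphi(\Lambda).$$

By the hypothesis and the Cauchy–Schwarz inequality,

$$\tfrac12\operatorname{dist}(V,\mathcal V^*)\le\|\mathcal T^KV-V\|_F\le\sqrt{K\varphi(\Lambda)}.$$

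Lemma 5 then gives $e(\Lambda)^2\le(4\sqrt K+\sqrt2)^2\varphi(\Lambda)\le30K\varphi(\Lambda)$.

Thus (5) holds with $\mu=1/(15K)$ on the convex set $\{e\le R\}$. This set contains every $\Lambda^k$, because $e(\Lambda^k)^2\le\beta\Psi_0$. Theorem 3 applies with $T\le9\sqrt K$. □

The proof uses no property of $S^n_+$ other than closedness and convexity. For the nearest correlation matrix problem the growth constant can be made explicit.

**Lemma 7.** *Let $S_B$ be given by (2) and let $\operatorname{diag}C=\mathbf 1$. Then*

$$\|X^*\|_2\le\|C\|_2,\qquad\|d^*\|\le\sqrt n\,\|C\|_2,\qquad\|d^*\|_\infty\le\|C\|_2^{3/2}.\tag{17}$$

*The multiplier $\Lambda^*$ is unique, and every symmetric $\Lambda$ satisfies*

$$\|\Lambda-\Lambda^*\|_F^2\le2\left(4\|C\|_2+\tfrac12\|\operatorname{diag}\Lambda\|_\infty\right)\varphi(\Lambda).\tag{18}$$

*Proof.* We have $d^*=-\operatorname{diag}S^*\le0$. Hence $M^*\preceq C$, which gives the first bound. The diagonal of the identity $X^*M^*=(X^*)^2$, together with $X^*_{ii}=1$, gives

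$$0\le-d_i^*\le(X^*C)_{ii}\le(CX^*C)_{ii}^{1/2}.$$

The other two bounds follow from $\operatorname{Tr}X^*=n$ and $\|X^*\|_2\le\|C\|_2$.

Put $d=\frac12\operatorname{diag}\Lambda$ and $M=C+\operatorname{Diag}d$. In Lemma 5 we have $V=-\operatorname{Diag}d$, and $D(\cdot,V)$ is minimized at $-M_-$. Consequently

$$\tfrac12\|M_+-X^*\|_F^2+\langle M_-,X^*\rangle\le\tfrac12\varphi(\Lambda).$$

Since $X^*$ has unit diagonal and $X^*S^*=0$,

$$\begin{aligned}\|d-d^*\|&=\|(X^*)^{1/2}(M-M^*)\|_F=\|(X^*)^{1/2}(M_+-X^*-M_-)\|_F\\&\le\|X^*\|_2^{1/2}\|M_+-X^*\|_F+\|M_-\|_2^{1/2}\langle M_-,X^*\rangle^{1/2}.\end{aligned}$$

By the Cauchy–Schwarz inequality, $\|d-d^*\|^2\le\frac12(2\|X^*\|_2+\|M_-\|_2)\varphi(\Lambda)$.

The decomposition $\Lambda-\Lambda^*=2\operatorname{Diag}(d-d^*)-(Y-X^*)$ is orthogonal. Therefore

$$\|\Lambda-\Lambda^*\|_F^2\le2\left(1+2\|X^*\|_2+\|M_-\|_2\right)\varphi(\Lambda).$$

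Now use $1\le\|C\|_2$ and $\|M_-\|_2\le\|C\|_2+\|d\|_\infty$ to obtain (18). Uniqueness follows from (18). □

**Corollary 8.** *In the setting of Lemma 7, let $\kappa\ge4\|C\|_2+\|d^*\|_\infty$; the choice $\kappa=5\|C\|_2^{3/2}$ is always allowed. Take $\beta=\sqrt\kappa$, $r,s>-1/2$, and $|r|+|s|\le\beta$. From any starting point, and for $0<\varepsilon\le1/2$, iteration (8) reaches $\Psi_k\le\varepsilon\Psi_0$ within*

$$O\left(\theta^{-1}\left(\sqrt\kappa\,\log(1/\varepsilon)+\sqrt{\Psi_0/\beta}\right)\right)$$

*iterations. The implied constant is absolute.*

*Proof.* Once the error is at most $\Psi$, (18) gives (5) on the convex hull of all later multipliers, with $1/\mu=\kappa+\frac12\sqrt{\beta\Psi}$. Apply Theorem 3 one window at a time. In window $i=0,1,\dots$ we can take $T\le2\beta+1+(1-\theta/15)^{i/2}\sqrt{\Psi_0/\beta}$. Summing the window lengths gives the bound. □

We next show that the square root is optimal. Assume *strict complementarity*, that is, $M^*$ is nonsingular. Then (8) and (10) are differentiable at their fixed points. Let $\rho_{\rm ADM}(\beta,r,s)$ and $\rho_{\rm APM}$ be the spectral radii of the derivatives. We call these the *asymptotic factors*. When such a radius is less than one, it equals the worst root-convergence factor over sequences of the iteration that converge to the fixed point [18, 10.1.4].

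Let $\tau_1\ge\dots\ge\tau_n$ be the eigenvalues of $M^*$, with orthonormal eigenvectors $v_1,\dots,v_n$. In this basis, the derivative $\Omega$ of $P_1$ at $M^*$ multiplies the entry $(j,l)$ by

$$\Omega_{jl}=\frac{\tau_j^++\tau_l^+}{|\tau_j|+|\tau_l|}\in[0,1];$$

see, for example, [19]. Let $\Pi$ be the orthogonal projection onto the diagonal matrices. Let $H$ be the restriction of $\Pi\Omega$ to these matrices, and let $\nu$ be the smallest eigenvalue of $H$. For diagonal $Z$,

$$\langle Z,\Omega Z\rangle\ge\frac{\operatorname{Tr}(ZX^*Z)}{\|M^*\|_2}=\frac{\|Z\|_F^2}{\|M^*\|_2}.$$

The derivative of (10) is $I-H$, so

$$1-\rho_{\rm APM}=\nu\ge1/\|M^*\|_2.\tag{19}$$

**Theorem 9.** *In the setting of Lemma 7, assume strict complementarity.*

(1) *There is an absolute constant $c>0$ such that $1-\rho_{\rm ADM}(\beta,0,0)\ge c\sqrt{1-\rho_{\rm APM}}$ for a suitable $\beta$.*

(2) *Suppose also that $q=\operatorname{rank}X^*$ satisfies $q(q+1)/2>n$. Then, for all $\beta>0$ and $r,s>-1/2$,*

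$$1-\rho_{\rm ADM}(\beta,r,s)\le33\sqrt{1-\rho_{\rm APM}} .$$

*More precisely, let $\Gamma=\beta+\beta^{-1}+r+s$. Then $1-\rho_{\rm ADM}\le6/\Gamma$, and $1-\rho_{\rm ADM}\le3\Gamma\nu$ whenever $30\Gamma^2\nu\le1$.*

*Proof.* (1) The map $\mathcal T$ is nonexpansive and takes diagonal values. On diagonal matrices, the derivative of $\mathcal T^{\lceil1/\nu\rceil}$ at the fixed point has norm at most $\exp(-1)<1/2$. Thus Theorem 6 applies with $K=\lceil1/\nu\rceil+1\le3/\nu$ and some $R>0$. For $w^0$ near $w^*$ it gives

$$\|w^k-w^*\|\le c'\exp\left(-\frac k{1350\sqrt K}\right)\|w^0-w^*\|,$$

with $c'$ independent of $k$ and $w^0$. Differentiate at $w^*$, take $k$th roots, and let $k\to\infty$.

(2) Let $\mathcal U$ be the range of $\Omega$ and let $P_{\mathcal U}$ be the projection onto it. On $\mathcal U$ put $W=2(\Omega^{-1}-I)$. At the fixed point, the argument of $P_1$ in (8) is $X^*-2S^*/(1+\beta+r)$. The linearized iteration therefore has $x^k\in\mathcal U$ and

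$$\begin{aligned}(1+\beta+r+W)x^k&=P_{\mathcal U}(rx^{k-1}+\beta y^{k-1}+\lambda^{k-1}),\\(1+\beta+s)y^k&=(I-\Pi)(\beta x^k+sy^{k-1}-\lambda^{k-1}),\\\lambda^k&=\lambda^{k-1}-\beta(x^k-y^k).\end{aligned}$$

Put $\alpha_r=\beta-t+rt^2$ and $\alpha_s=\beta-t+st^2$, and substitute $\lambda=\beta(x-y)/t$. For $t\ne0,-1$, we find that $1/(1+t)$ is an eigenvalue if there is a nonzero pair $(x,y)$, possibly complex, with $x\in\mathcal U$, $\Pi y=0$, and

$$(\alpha_r-tW)x=\beta(1-t^2)P_{\mathcal U}y,\qquad\alpha_sy=\beta(I-\Pi)x.\tag{20}$$

We will use the identity

$$\alpha_r\alpha_s-\beta^2(1-t^2)=t\,p(t),\qquad p(t)=-2\beta+\beta\Gamma t-(r+s)t^2+rst^3 .$$

We may assume $\rho_{\rm ADM}<1$.

*The bound $6/\Gamma$.* The kernel of $W$ consists of the symmetric matrices supported on the range of $X^*$. Its dimension is $q(q+1)/2>n$, so it contains some $Z\ne0$ with $\Pi Z=0$. For every root $t$ of $p$, (20) has a nonzero solution with $x$ and $y$ multiples of $Z$. Neither $0$ nor $-1$ is a root. Hence $\zeta=1/(1+t)$ is an eigenvalue, and

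$$\frac1{|t|}=\frac{|\zeta|}{|1-\zeta|}\le\frac1{1-\rho_{\rm ADM}} .$$

The polynomial $p$ has at most three roots, and their reciprocals sum to $\Gamma/2$. This gives $1-\rho_{\rm ADM}\le6/\Gamma$.

*The bound $3\Gamma\nu$.* Since $r,s>-1/2$, we have

$$\Gamma>1,\qquad |r|,\ |s|,\ |r+s|\le\Gamma,\qquad\beta,\ \beta^{-1}\le2\Gamma .$$

For $0\le t\le1/(10\Gamma)$, it follows that $|\alpha_s/\beta-1|\le0.22$ and $-p(t)/\beta\ge1.8$. Define

$$\chi=\frac{\beta^2(1-t^2)}{\alpha_s},\qquad\eta=-\frac{p(t)}{\alpha_s}.$$

On this interval $0<\chi<3\Gamma$, $\eta\ge1$, and $\chi-\alpha_r=t\eta$. Eliminating $y$ from (20) leaves

$$x=\frac\chi t\,R_t\Pi x,\qquad R_t=(W+\eta)^{-1}P_{\mathcal U}.\tag{21}$$

In the eigenbasis, $R_t$ multiplies entries by $\Omega_{jl}/(2(1-\Omega_{jl})+\eta\Omega_{jl})$. Hence $R_0=\Omega/2$ and $R_t\preceq\Omega$.

Let $F(t)$ be the smallest eigenvalue of $\Pi R_t$ on the diagonal matrices, minus $t/\chi$. Then $F$ is continuous and $F(0)=\nu/2>0$. If $30\Gamma^2\nu\le1$, the point $t=3\Gamma\nu$ lies in our interval, and there $F(t)\le\nu-t/\chi<0$. So $F$ vanishes at some $t\in(0,3\Gamma\nu)$. If $Z$ is a corresponding diagonal eigenvector, then $x=(\chi/t)R_tZ$ satisfies $\Pi x=Z$ and solves (21). Thus $\rho_{\rm ADM}\ge1/(1+t)\ge1-3\Gamma\nu$.

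Finally, if $30\Gamma^2\nu\le1$, then $3\Gamma\nu\le\sqrt\nu$. Otherwise $6/\Gamma<6\sqrt{30\nu}<33\sqrt\nu$. □

## 5. Random Test Problems

Let $C$ be symmetric with unit diagonal. Let its entries above the diagonal be independent, with a fixed log-concave density of mean zero and variance $\sigma^2>0$. This includes Gaussian entries. It also includes the matrices of [1, Table 6(a)], whose off-diagonal entries are averages of two independent draws from $[-1,1]$, which we take to be uniform. In this section, constants may depend on the density, and "with high probability" means with probability tending to one as $n\to\infty$.

We use two published facts.

**(a) Concentration.** A log-concave density on the line satisfies a Poincaré inequality [20]. Consequently, every $L$-Lipschitz function $F$ of the independent entries satisfies $\mathbb P(|F-\mathbb EF|>tL)\le c_1\exp(-c_2t)$, with constants independent of $n$ [21].

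**(b) Rigidity.** Let $\omega_j$ be the point with mass $j/n$ to its right under the semicircle law on $[-2,2]$, so that $2-\omega_j=\Theta((j/n)^{2/3})$. With high probability, the $j$th largest eigenvalue of $C$ is $\sigma\sqrt n\,\omega_j+O(\log n)$, uniformly in $j$. This is a weak form of the rigidity theorem of [22] for Wigner matrices with subexponential entries. Replacing their random diagonal by ones moves the eigenvalues by $O(\log n)$.

**Theorem 10.** *For the nearest correlation matrix problem with this random $C$, the following hold with high probability.*

(1) *Fix $r,s>-1/2$. Run (8) with $\beta=n^{1/4}$ from $X^0=Y^0=I$ and $\Lambda^0=0$. Then*

$$\|w^k-w^*\|_F\le c_3\,n\exp\left(-c_4k/n^{1/4}\right)\qquad\text{for all }k\ge0,$$

*where $c_3,c_4>0$ depend only on $r$, $s$, and the density.*

(2) *Strict complementarity holds, and*

$$1-\rho_{\rm APM}=\Theta(n^{-1/2}),\qquad\sup_{\beta>0,\ r,s>-1/2}\left(1-\rho_{\rm ADM}(\beta,r,s)\right)=\Theta(n^{-1/4}).$$

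*Proof.* (1) In view of (18), the task is to bound the diagonal of $\Lambda^k$ uniformly.

Consider two runs from the same starting point, with inputs $C$ and $C'$. Their differences $\tilde w^k$, $\tilde z^k$, $\tilde\xi^k$ satisfy (6). Monotonicity of the normal cones gives

$$\langle\tilde\xi^k,\tilde z^k\rangle\ge-\sqrt2\,\|C-C'\|_F\|\tilde z^k\|.$$

By Lemma 1, $\|\tilde w^k\|_G^2\le\|\tilde w^{k-1}\|_G^2+\|C-C'\|_F^2/\theta$. Hence $\Lambda^k$ is $\sqrt{\beta k/\theta}$-Lipschitz as a function of $C$ in the Frobenius norm.

Let $k_0=\lceil n^{1/4}\log^2n\rceil$. For $k\le k_0$, this Lipschitz constant is $O(n^{1/4}\log n)$. By permutation symmetry, $\mathbb E\Lambda^k_{ii}$ does not depend on $i$. Fact (a) and a union bound show that, with high probability,

$$|\Lambda^k_{ii}-\Lambda^k_{jj}|\le n^{1/4}\log^3n\qquad\text{for all }i,j\text{ and all }k\le k_0.\tag{22}$$

We work on this event and on the event in (b), where $\|C\|_2=O(\sqrt n)$. By (17),

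$$\|I-X^*\|_F^2\le n\|C\|_2,\qquad\|\Lambda^*\|_F\le\|C-I\|_F+2\|d^*\|=O(n).$$

Thus $\beta\Psi_0=O(n^2)$, and $\|\Lambda^k\|_F=O(n)$ for every $k$. Some diagonal entry of $\Lambda^k$ is therefore $O(\sqrt n)$. By (22), all of them are, for $k\le k_0$.

By (18), Theorem 3 applies up to time $k_0$ with $1/\mu=O(\sqrt n)$ and $T=O(n^{1/4})$. In particular, $\beta\Psi_{k_0}\le1$ for large $n$. Then $\|\Lambda^k-\Lambda^*\|_F\le1$ for all $k\ge k_0$, so the bound on the diagonal persists. Theorem 3 therefore applies at all times, which proves (1).

(2) We first check strict complementarity by the usual dimension count. The correlation matrices of rank $q$ form a semialgebraic set of dimension $n(q-1)-q(q-1)/2$. For $q<n$, the singular symmetric forms on the kernel of such a matrix have dimension $(n-q)(n-q+1)/2-1$. These dimensions sum to $n(n-1)/2-1$. Since $C$ agrees with $X^*-S^*$ off the diagonal, $M^*$ is singular only for a null set of inputs.

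Use the proof of (1) with $r=s=0$. Since $d^*=\frac12\operatorname{diag}\Lambda^*$, it gives

$$\|d^*\|_\infty=O(\sqrt n),\qquad\max_{i,j}|d_i^*-d_j^*|=O(n^{1/4}\log^3n).$$

The first estimate and (19) give $\nu\ge cn^{-1/2}$. The second estimate, fact (b), and Weyl's inequality give a number $\tau_0$ such that, uniformly in $j$,

$$\tau_j=\tau_0-\sigma\sqrt n\,(2-\omega_j)+o(n^{1/3}).$$

If $\tau_0>n^{1/3}$, then at least $cn^{3/4}$ eigenvalues exceed $n^{1/3}/2$. For large $n$, this contradicts $\sum_j\tau_j^+=\operatorname{Tr}X^*=n$. Hence $\tau_0\le n^{1/3}$, and there is $j_0=O(n^{3/4})$ such that

$$\tau_1\le2n^{1/3},\qquad\tau_j\le-c\,n^{-1/6}j^{2/3}\quad(j>j_0).\tag{23}$$

For each coordinate $i$, put

$$\pi_i=\sum_{j\le j_0}v_j(i)^2,\qquad g_i=\sum_{j>j_0}\frac{v_j(i)^2}{|\tau_j|}.$$

For $l>j_0$ we have $\Omega_{jl}\le\tau_j^+/|\tau_l|$. Also $\sum_j\tau_j^+v_j(i)^2=X^*_{ii}=1$. It follows that

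$$\nu\le H_{ii}=\sum_{j,l}\Omega_{jl}\,v_j(i)^2v_l(i)^2\le\pi_i^2+2g_i .$$

The average of $\pi_i$ over $i$ is $j_0/n=O(n^{-1/4})$. By (23), the average of $g_i$ is $O(n^{-5/6}\sum_{j\le n}j^{-2/3})=O(n^{-1/2})$. For some $i$, both quantities are at most three times their averages. Hence $\nu=O(n^{-1/2})$, which proves the assertion about the APM.

Finally, (23) gives $q\ge n/\tau_1\ge n^{2/3}/2$, so $q(q+1)/2>n$ for large $n$. Both parts of Theorem 9 apply and give the assertion about the ADM. □

*Remark 11.* The penalty must grow with $n$ to obtain the speedup. For fixed $\beta$, $r$, and $s$, Theorem 9 gives $1-\rho_{\rm ADM}=O(n^{-1/2})$ with high probability. The experiments of [1] use $\beta=4$. For their sizes $100\le n\le500$, the number $n^{1/4}$ lies between $3.1$ and $4.8$, so their penalty is close to the one in Theorem 10.

## 6. Conclusions

With a tuned penalty, the proximal ADM converges on a time scale of at most the order of the square root of the halving time of the APM. This holds for any pair of closed convex sets admitting a multiplier, on the region described in Theorem 6. For nearest correlation matrix problems with strict complementarity and the rank condition of Theorem 9, this order is exact. The relaxed proximal parameters of [1] can therefore improve the best asymptotic rate on these problems by at most a constant factor.

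Our upper bounds are nonasymptotic, although their constants have not been optimized. Our lower bounds concern asymptotic factors, which are worst cases over starting points. They are not lower bounds for one prescribed start. The choice of $\beta$ requires an estimate of the growth constant, which Corollary 8 and Theorem 10 supply for correlation matrices.

## References

[1] M. Xu, Y. Zhang, Q. Huang, and Z. Yang, "Proximal alternating direction method with relaxed proximal parameters for the least squares covariance adjustment problem," *Abstract and Applied Analysis*, vol. 2014, Article ID 598563, 2014.

[2] R. L. Dykstra, "An algorithm for restricted least squares regression," *Journal of the American Statistical Association*, vol. 78, pp. 837–842, 1983.

[3] N. J. Higham, "Computing the nearest correlation matrix—a problem from finance," *IMA Journal of Numerical Analysis*, vol. 22, pp. 329–343, 2002.

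[4] W. Deng and W. Yin, "On the global and linear convergence of the generalized alternating direction method of multipliers," *Journal of Scientific Computing*, vol. 66, pp. 889–916, 2016.

[5] R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan, "A general analysis of the convergence of ADMM," arXiv:1502.02009, 2015.

[6] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Transactions on Automatic Control*, vol. 62, pp. 532–544, 2017.

[7] W. H. Yang and D. Han, "Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems," *SIAM Journal on Numerical Analysis*, vol. 54, pp. 625–640, 2016.

[8] D. Han, D. Sun, and L. Zhang, "Linear rate convergence of the alternating direction method of multipliers for convex composite programming," *Mathematics of Operations Research*, vol. 43, pp. 622–637, 2018.

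[9] L. Ding, H. Lu, and J. Yang, "On the local linear convergence of operator splitting methods for conic programming," arXiv:2608.16054, 2026.

[10] A. Chambolle and T. Pock, "A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions," *SMAI Journal of Computational Mathematics*, vol. 1, pp. 29–54, 2015.

[11] I. Necoara, Yu. Nesterov, and F. Glineur, "Linear convergence of first order methods for non-strongly convex optimization," *Mathematical Programming*, vol. 175, pp. 69–107, 2019.

[12] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Mathematical Programming*, vol. 201, pp. 133–184, 2023.

[13] F. J. Aragón Artacho and R. Campoy, "Optimal rates of linear convergence of the averaged alternating modified reflections method for two subspaces," *Numerical Algorithms*, vol. 82, pp. 397–421, 2019.

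[14] G. França and J. Bento, "How is distributed ADMM affected by network topology?," arXiv:1710.00889, 2017.

[15] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

[16] N. Gaffke and R. Mathar, "A cyclic projection algorithm via duality," *Metrika*, vol. 36, pp. 29–54, 1989.

[17] J. Malick, "A dual approach to semidefinite least-squares problems," *SIAM Journal on Matrix Analysis and Applications*, vol. 26, pp. 272–284, 2004.

[18] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[19] H. Qi and D. Sun, "A quadratically convergent Newton method for computing the nearest correlation matrix," *SIAM Journal on Matrix Analysis and Applications*, vol. 28, pp. 360–385, 2006.

[20] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Annals of Probability*, vol. 27, pp. 1903–1921, 1999.

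[21] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence, 2001.

[22] L. Erdős, H.-T. Yau, and J. Yin, "Rigidity of eigenvalues of generalized Wigner matrices," *Advances in Mathematics*, vol. 229, pp. 1435–1515, 2012.
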